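\documentclass[twocolumn,nopacs]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm,times,bbm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\newproof}{{\it Proof: }}
\newcommand{\proofend}{\hfill\rule{2mm}{2mm}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\E}{\mathbbm{E}}
\newcommand{\cc}{\mathbbm{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SU}{SU}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{A short proof that universal random circuits form unitary 2-designs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ohliger, Nesme, and Eisert based a scheme for many-body tomography on the following theorem: a parallel random circuit on a chain of $k$ sites, with gates drawn from any universal distribution, is an $\eps$-approximate unitary $2$-design in the $2\to2$ norm after $O(\log(1/\eps)\,k\log k)$ steps. We give a short, self-contained proof, which also removes the factor $k\log k$. For Haar-random gates, we read off the spectral gap from the largest overlap of an eigenvector with a partial swap. The triangle inequality then transfers the gap to every universal distribution, whether or not it contains inverses or the identity. No many-body gap criterion, detectability lemma, or enumeration of domain walls is needed. As a consequence, circuits of linear depth turn a single observable into an approximate tight frame.
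\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Reconstructing a quantum state takes the expectation values of many observables, while an experiment on a lattice system often gives access to only a few. Ohliger, Nesme, and Eisert \cite{ONE} proposed to generate the missing ones by running a random circuit before one fixed measurement. Their central result, Theorem 4 of Ref.~\cite{ONE}, says that a shallow circuit is random enough for this purpose. On an open chain of $k$ sites, and for any universal distribution of nearest-neighbor gates, $O(\log(1/\eps)\,k\log k)$ random layers give an $\eps$-approximate unitary $2$-design.

A proof has two tasks. The first is to establish a spectral gap for Haar-random gates, and in Ref.~\cite{ONE} this gap is imported from earlier work. It can be obtained from gap criteria for local Hamiltonians together with the detectability lemma \cite{BH,BHH}. For second moments there are also more explicit methods: a mapping to a solvable spin chain \cite{Znidaric}, a count of domain-wall trajectories \cite{HunterJones}, and a block-triangular form of the moment operator \cite{Deneris}. Longer arguments have recently given much stronger results for Haar gates, namely gaps that are uniform over all moments \cite{BaerHaah,DongFan} and $2$-designs with relative error in logarithmic depth \cite{Thabet}.

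The second task is to pass to other gates. Ref.~\cite{ONE} repeats each layer $O(\log k)$ times, using a convergence result of Harrow and Low \cite{HarrowLow}. It then compares the repeated circuit with the actual one through an eigenvalue inequality for Hermitian matrices, and finally changes the boundary conditions. Gate sets without inverses are treated in Ref.~\cite{OSH}, with a loss polynomial in $k$. Yada {\it et al.}~\cite{Yada} reduce the loss to a constant, provided that a single random gate already has a gap in operator norm. Their comparison, combined with one of the Haar estimates above, is the shortest earlier route that we know. Universality alone does not imply their hypothesis, as an example below shows.

Here, we carry out both tasks directly. The Haar estimate comes from testing the eigenvalue equation against one operator. It uses nothing about the chain except that one layer covers all sites and the two layers together connect them. For other gates, we expand a fixed power of the one-step channel, estimate two of its terms, and bound all the others by one. Beyond linear algebra, we need only two textbook facts about $\SU(D)$.

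Several ingredients are known. The action of a Haar gate on partial swaps is taken from Refs.~\cite{HSZ,Zanardi}. Selecting a largest coordinate is the usual proof of Gershgorin's theorem. The closest precedent for our Haar estimate is Ref.~\cite{Deneris}, which bounds the blocks with a given number of domain walls by row sums; we need neither the blocks nor the product of two layers. The idea of looking at repetitions of one layer is from Ref.~\cite{ONE}. Our contribution is the short argument that joins these ingredients and covers all universal distributions.

Section~\ref{sec:designs} fixes the notation and contains the one Haar average needed for the circuit. Section~\ref{sec:circuits} states and proves the theorem. Section~\ref{sec:tomography} derives the consequence for tomography, and Section~\ref{sec:conclusion} concludes.

\section{Unitary $2$-designs}
\label{sec:designs}

\subsection{Second-moment channels}

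Let $\mathcal{H}=(\cc^q)^{\otimes k}$, with local dimension $q\ge2$ and total dimension $d=q^k$. Operators carry the scalar product $(X,Y)=\Tr(X^\dag Y)$ and its norm $\|\cdot\|_2$. The induced norm of a superoperator, the $2\to2$ norm, is written $\|\cdot\|$. For a unitary $U$ and a probability measure $\mu$ on $\SU(d)$, define maps on $\mathcal{B}(\mathcal{H}\otimes\mathcal{H})$ by
\begin{equation}
\pi_U(X)=U^{\otimes2}X(U^\dag)^{\otimes2},\qquad
\G_\mu=\E_{U\sim\mu}\,\pi_U .
\end{equation}
For the Haar measure we write $\G_{\rm H}$. This is the orthogonal projection onto the operators fixed by all $\pi_U$. We measure the error as in Ref.~\cite{ONE}.

\begin{definition}[Approximate $2$-design]
The measure $\mu$ is an $\eps$-approximate unitary $2$-design if $\|\G_\mu-\G_{\rm H}\|\le\eps$.
\end{definition}

The two textbook facts \cite{GW} hold for every $D\ge2$:
\begin{enumerate}
\item[(i)] The operators on $\cc^D\otimes\cc^D$ that commute with $U\otimes U$ for all $U\in\SU(D)$ are the linear combinations of the identity $\id$ and the swap $F$.
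\item[(ii)] Every continuous one-dimensional representation of $\SU(D)$ is trivial.
\end{enumerate}
Let $V_0$ be the orthogonal complement of $\id$ and $F$ in $\mathcal{B}(\mathcal{H}\otimes\mathcal{H})$, and let $\|\cdot\|_0$ be the norm of a map restricted to $V_0$. Each $\pi_U$ is unitary and fixes $\id$ and $F$, so it preserves $V_0$. By (i),
\begin{equation}
\label{eq:restrict}
\|\G_\mu-\G_{\rm H}\|=\|\G_\mu\|_0\le1 .
\end{equation}

\subsection{Partial swaps}

We group the two copies of each site, so that $\mathcal{B}(\mathcal{H}\otimes\mathcal{H})$ is a tensor product of $k$ Hilbert spaces. The channel of independent gates on disjoint sites is then the tensor product of their channels. Let $F_i$ exchange the two copies of site $i$, and put $F_S=\prod_{i\in S}F_i$ for $S\subseteq\{1,\dots,k\}$. The empty set gives $\id$ and the full set gives $F$.

Let $Q$ be the Haar channel on two sites. By (i), it projects onto the span of $\id$ and $F_1F_2$. It acts on the other two partial swaps as \cite{HSZ,Zanardi}
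\begin{equation}
\label{eq:swap}
Q(F_1)=Q(F_2)=a\,(\id+F_1F_2),\qquad a=\frac{q}{q^2+1}.
\end{equation}
Indeed, $F_1$ and $F_2$ have scalar product $q^3$ with each of $\id$ and $F_1F_2$, and for $a(\id+F_1F_2)$ both scalar products are $a(q^4+q^2)=q^3$. All we use is that the two coefficients add up to $2a\le4/5$.

\section{Convergence of parallel random circuits}
\label{sec:circuits}

The following statement contains Theorem 4 of Ref.~\cite{ONE}. Logarithms are natural.

\begin{theorem}[Random circuits]
\label{thm:main}
Let $\nu$ be a universal probability measure on $\SU(q^2)$, and let $k\ge2$ be even. In each step of a circuit, a fair coin selects one of the layers
\begin{align}
e:\quad&U_{1,2}\otimes U_{3,4}\otimes\dots\otimes U_{k-1,k},\nonumber\\
o:\quad&U_{2,3}\otimes U_{4,5}\otimes\dots\otimes U_{k-2,k-1}.\nonumber
\end{align}
The gates have distribution $\nu$, and all coins and gates are independent. There are constants $m$ and $C$, depending only on $q$ and $\nu$, such that for every $0<\eps<1$ the circuit with
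\begin{equation}
\label{eq:depth}
n\ge\max\{m,\,C\log(1/\eps)\}
\end{equation}
steps is an $\eps$-approximate unitary $2$-design. For $\eps\le1/2$, the condition $n\ge C\log(1/\eps)$ suffices, and hence so does $n\ge C\log(1/\eps)\,k\log k$.
\end{theorem}

Universality has the same meaning as in Refs.~\cite{ONE,HarrowLow}.

\begin{definition}[Universality]
The measure $\nu$ is universal if every open ball in $\SU(q^2)$ has positive weight under some convolution power $\nu^{*l}$, $l\ge1$.
\end{definition}

\newproof Let $M_e$ and $M_o$ be the channels of the two layers. One step has the channel $\G=(M_e+M_o)/2$, and $n$ steps have the channel $\G^n$. Let $Q_e$ and $Q_o$ be the channels of the same layers with Haar gates. They are tensor products of copies of $Q$, with the identity on idle sites, and hence orthogonal projections. Theorems \ref{thm:haar} and \ref{thm:repeat} below show that
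\begin{equation}
\label{eq:two}
\|Q_e+Q_o\|_0\le\frac95,\qquad \|M_j^m-Q_j\|\le\frac1{20}
\end{equation}
for $j=e,o$ and some $m\ge1$ that does not depend on $k$. Thus $\|M_e^m+M_o^m\|_0\le19/10$.

Expand $(M_e+M_o)^m$ into its $2^m$ ordered products. Two of them are $M_e^m$ and $M_o^m$, and each of the others has norm at most one. Therefore
\begin{equation}
\|\G^m\|_0\le\frac{19/10+2^m-2}{2^m}=1-\gamma,\qquad\gamma=\frac{2^{-m}}{10}.
\end{equation}
By Eq.~(\ref{eq:restrict}) and submultiplicativity, for $n\ge m$,
\begin{equation}
\|\G^n-\G_{\rm H}\|\le(1-\gamma)^{\lfloor n/m\rfloor}\le e^{-\gamma n/(2m)} .
\end{equation}
So we may take $C=2m/\gamma$. The last sentence of the theorem follows from $C\log2\ge m$ and $k\log k\ge1$.
\proofend

\subsection{Haar-random layers}

The first inequality in (\ref{eq:two}) is where the many-body problem is solved.

\begin{theorem}[Gap for Haar gates]
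\label{thm:haar}
For every even $k\ge2$, one has $\|Q_e+Q_o\|_0\le1+2a\le9/5$.
\end{theorem}

\newproof The map $Q_e+Q_o$ is positive semidefinite and preserves $V_0$. It therefore has an eigenvector $X\in V_0$ with eigenvalue $\lambda=\|Q_e+Q_o\|_0$. Choose a set $S$ that maximizes $|(F_S,X)|$, and call the maximum $b$.

Suppose that $b=0$. The layer $e$ covers all sites, so the range of $Q_e$ is spanned by partial swaps. Hence $Q_eX=0$, which leaves $\lambda X=Q_oX$ and $\lambda\le1$.

Suppose that $b>0$. Let $c_j$ be the number of gates in layer $j$ with exactly one site in $S$. Since $X\in V_0$, the set $S$ is neither empty nor the whole chain, so $c_e+c_o\ge1$. By Eq.~(\ref{eq:swap}), $Q_jF_S$ is a combination of partial swaps whose coefficients are nonnegative and add up to $(2a)^{c_j}$. Consequently,
\begin{align}
\lambda b&=|(Q_eF_S,X)+(Q_oF_S,X)|\nonumber\\
&\le\bigl((2a)^{c_e}+(2a)^{c_o}\bigr)\,b\le(1+2a)\,b ,
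\end{align}
and we divide by $b$.
\proofend

\subsection{Repeated layers}

The second inequality in (\ref{eq:two}) reduces to two sites. There, the argument is the classical one for random walks on compact groups \cite{KawadaIto}; see also Ref.~\cite{HarrowLow}. The errors of different gates in a layer do not add up, owing to an orthogonal splitting that is also used in Ref.~\cite{Yada}.

\begin{theorem}[Convergence of a repeated layer]
\label{thm:repeat}
For every universal $\nu$ there is an $m\ge1$ such that $\|M_j^m-Q_j\|\le1/20$ for $j=e,o$ and all even $k$.
\end{theorem}

\newproof On two sites, split the operator space into the span of $\id$ and $F_1F_2$ and its orthogonal complement. Then $Q=\Id\oplus0$ and $\G_\nu=\Id\oplus R$, with $\|R\|\le1$.

Suppose that $RX=zX$, where $|z|=1$ and $X$ is a unit vector in the complement. Then
\begin{equation}
\E_{U\sim\nu}\|\pi_UX-zX\|_2^2=2-2\,\mathrm{Re}\,(zX,RX)=0 .
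\end{equation}
So the closed subgroup $\{U:\pi_UX\in\cc X\}$ has full weight under $\nu$, and hence under every $\nu^{*l}$. By universality, it is all of $\SU(q^2)$. By (ii), every $\pi_U$ then fixes $X$, which contradicts $QX=0$. Thus all eigenvalues of $R$ have modulus less than one, and its powers tend to zero. Fix $m$ with $\|R^m\|\le1/20$.

Up to the identity on idle sites, $M_j^m$ is a tensor power of $\Id\oplus R^m$, and $Q_j$ is the same tensor power of $\Id\oplus0$. Multiply these out into orthogonal direct sums. The block made only of identities cancels in $M_j^m-Q_j$. Every other block is a tensor product of identities and at least one factor $R^m$, so its norm is at most $1/20$. The norm of an orthogonal direct sum is the largest norm of a block.
\proofend

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Dependence on the gate distribution}

Two features of Theorem~\ref{thm:main} cannot be avoided. First, $C$ must depend on $\nu$, as is noted in the proof in Ref.~\cite{ONE}. A universal measure can give the identity a weight arbitrarily close to one.

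Second, when $\eps$ is close to one, a minimum number of steps as in (\ref{eq:depth}) is needed. Take $q=2$ and let $\nu$ be the distribution of $(H\otimes H)T$, where $H$ is the Hadamard gate and $T$ is a uniformly random diagonal matrix in $\SU(4)$. The support of $\nu^{*2}$ contains every such $T$ and every $(H\otimes H)T(H\otimes H)$. It therefore contains all rotations generated by $\sigma^z_1$, $\sigma^z_2$, $\sigma^x_1$, $\sigma^x_2$, or $\sigma^z_1\sigma^z_2$. These generate $\SU(4)$, so $\nu$ is universal.

For $k\ge4$, every realization of either layer conjugates $\sigma^z_2$ to $\sigma^x_2$. Hence $\G$ maps $\sigma^z_2\otimes\id\in V_0$ to $\sigma^x_2\otimes\id$, where the identity acts on the second copy of $\mathcal{H}$. It follows that $\|\G\|_0=1$. One step is thus not an $\eps$-approximate design for any $\eps<1$, although $C\log(1/\eps)\,k\log k$ rounds up to one as $\eps\to1$. The same operator shows that $\|R\|=1$, so a comparison based on the norm gap of a single gate gives no information for this $\nu$.

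\section{Tomography with a single observable}
\label{sec:tomography}

We now recover the application for which the theorem was formulated. Let $w$ be a traceless Hermitian operator on $\mathcal{H}$ with $\|w\|_2=1$. Ref.~\cite{ONE} associates with $w$ and $\mu$ the sampling operator
\begin{align}
\W_\mu(X)={}&(d^2-1)\,\E_{U\sim\mu}\bigl[(U^\dag wU,X)\,U^\dag wU\bigr]\nonumber\\
&+\frac{\Tr X}{d}\,\id .
\end{align}
The rotated observables, supplemented by the identity, form a tight frame if $\W_\mu=\Id$. The next statement combines Theorems 1 and 2 of Ref.~\cite{ONE} and saves a factor $\sqrt d$.

\begin{theorem}[Tight frames from designs]
\label{thm:frame}
If $\mu$ is an $\eps$-approximate unitary $2$-design, then $\|\W_\mu-\Id\|\le(d^2-1)\eps$.
\end{theorem}

\newproof For operators $X$ and $Y$ on $\mathcal{H}$,
\begin{align}
(Y,\W_\mu(X))={}&(d^2-1)\,\bigl(w\otimes w,\G_\mu(X\otimes Y^\dag)\bigr)\nonumber\\
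&+\frac{\Tr X\,\Tr Y^\dag}{d}.\label{eq:frame}
\end{align}
The scalar products of $w\otimes w$ with $\id$ and $F$ are $0$ and $1$, so
\begin{equation}
\G_{\rm H}(w\otimes w)=\frac{F-\id/d}{d^2-1}.
\end{equation}
As $\G_{\rm H}$ is self-adjoint, replacing $\G_\mu$ by $\G_{\rm H}$ turns the right-hand side of (\ref{eq:frame}) into $\Tr(F(X\otimes Y^\dag))=(Y,X)$. By the Cauchy--Schwarz inequality, the replacement changes its value by at most $(d^2-1)\eps\|X\|_2\|Y\|_2$.
\proofend

For compressed sensing of a state of rank $r\le d$, the frame condition used in Ref.~\cite{ONE} is $\|\W_\mu-\Id\|\le1/(8\sqrt r)$. By Theorem~\ref{thm:frame}, it holds when $\eps=1/(8d^{5/2})$. By Theorem~\ref{thm:main}, this accuracy is reached once
\begin{equation}
n\ge C\Bigl(\frac52\,k\log q+\log8\Bigr).
\end{equation}
The depth $O(k^2\log k)$ of Ref.~\cite{ONE} can therefore be replaced by $O(k)$. The size of the system enters only through the accuracy demanded in the $2\to2$ norm.

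\section{Conclusion}
\label{sec:conclusion}

We have proved that parallel random circuits with any universal gate distribution approach a unitary $2$-design at a rate independent of the number of sites. The reason is that every nonempty proper set of sites is cut by some gate, and a Haar gate on the cut reduces the total weight of the corresponding swap by at least one fifth. Other gates inherit this property because, with a probability independent of $k$, the circuit repeats one layer often enough to imitate Haar gates.

We have not optimized the constant $C=20\,m\,2^m$. When $\|R\|<1$, combining Theorem~\ref{thm:haar} with the comparison of Ref.~\cite{Yada} gives a better dependence on $\nu$. The variants for conserved particle number and for reduced states that Ref.~\cite{ONE} goes on to discuss are separate statements, and we have not treated them. It would be interesting to know whether an equally short argument exists for higher moments, where the coefficients that replace those in Eq.~(\ref{eq:swap}) can be negative.

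\end{document}
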